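# A Short Convergence Proof for the Interior Proximal Algorithm with Variable Metric in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work, we give a short proof of the convergence theorem of Alvarez, López and Ramírez for their inexact interior proximal algorithm with variable metric. The hypotheses are theirs: a rule for the regularization parameter, summable errors, quasi-nonincreasing metrics, a nonempty bounded solution set and a divergent sum of stepsizes. The objective values then converge to the optimum and every limit point is a solution. If the metrics are uniformly positive definite, the whole sequence converges. We show that the iterates are interior by using one Cauchy–Schwarz inequality twice, with no Jordan algebra. As in the original proof, this step needs the constant in the rule to be a lower bound for the least singular value of the stacked constraint matrix.

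**Keywords:** Proximal method, second-order cone programming, variable metric, quasi-Fejér sequence.

## 1 Introduction

We are concerned with the convex *second-order cone program*

$$\text{(SOCP)}\qquad f_*=\min_{x\in\mathbb R^n} f(x);\quad \mathbf Bx=\mathbf d,\quad w^j(x)=A^jx+b^j\in\mathcal L^{m_j}_+,\ \ j=1,\dots,J.$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, $\mathbf B\in\mathbb R^{r\times n}$, $A^j\in\mathbb R^{m_j\times n}$ with $m_j\ge2$, and $\mathcal L^m_+=\{(w_1,\bar w)\in\mathbb R\times\mathbb R^{m-1}:\|\bar w\|\le w_1\}$.

Interior versions of the proximal point algorithm [12] usually replace its quadratic term by a distance adapted to the constraints; see Auslender and Teboulle [3]. On the positive orthant, Souza and Oliveira [13] kept a quadratic term, let its metric vary, and took the regularization parameter large enough to keep the iterates interior. Alvarez, López and Ramírez [2] carried this idea to (SOCP) with their algorithm PAVM, and a bundle variant for symmetric cones followed in [7].

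The main result of [2] is its Theorem 4.3, on convergence for quasi-nonincreasing metrics. The only proof of it that we know is the original one, which has two parts.

- The first part shows that the iterates are interior. It uses the spectral decomposition in the Jordan algebra of $\mathcal L^m_+$, Weyl-type inequalities, the square root of the quadratic representation, and the invariance of the cone under that representation.
- The second part obtains convergence of the values from a summed estimate and a lemma on weighted means. It then treats the distances to solutions by a separate recursion.

The general results on variable metrics closest to this theorem do not contain it. Combettes and Vũ [5] work with uniformly positive definite metrics, which three of its four assertions do not assume. Lorenz, Marquardt and Naldi [8] allow degenerate metrics, but take exact steps and impose a uniform Lipschitz condition on the inverses defining those steps. Neither paper deals with interiority.

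Our aim is to prove the theorem in full, with the same constants and with fewer tools. The main simplification is in the first part. We test a step against the supporting half-spaces of the cone. On their normals, the quadratic form in the parameter rule is a perfect square, and this identity replaces all the Jordan algebra. In the second part, a single recursion gives convergence of the distances and identifies the limit of the values, so the summed estimate and the weighted means disappear. That part follows the classical quasi-Fejér pattern, for which we claim no novelty. Its two test points already occur in [2, 6], and a recent fixed-metric instance of the argument is the proof of [4, Theorem 3.5]. Everything we use beyond elementary linear algebra and analysis is proved below.

Section 2 contains the identity just mentioned. Section 3 recalls the algorithm and shows that its iterates are interior and bounded. Section 4 proves the theorem and derives a rate of convergence. Section 5 comments on two of the hypotheses.

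### Notation

We write $\mathcal L^m_{++}=\{(w_1,\bar w):\|\bar w\|<w_1\}$, $\mathcal B=\{x:\mathbf Bx=\mathbf d\}$ and
$$C=\{x\in\mathcal B: w^j(x)\in\mathcal L^{m_j}_{++},\ j=1,\dots,J\}.$$
The feasible set $D\supseteq C$ of (SOCP) is closed and convex, and $\mathcal X^*$ is the solution set. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite.

As in [2], the stacked matrix $\mathbf A=(A^1;\dots;A^J)\in\mathbb R^{q\times n}$, $q=\sum_j m_j$, has rank $n$. We fix any $s>0$ such that
$$\|\mathbf Ah\|\ge s\|h\|\qquad\text{for all }h\in\mathbb R^n.\tag{1.1}$$
The constant in [2] is $\min_j\sigma_{\min}(A^j)$. It enters the proof there through $\|A^jh\|\ge\sigma_{\min}(A^j)\|h\|$, so the blocks are taken to have full column rank, and that constant then satisfies (1.1). Blocks with fewer rows than columns are discussed in Remark 5.1.

## 2 Algebra preliminaries

For $w=(w_1,\bar w)\in\mathbb R^m$, put $\det(w)=w_1^2-\|\bar w\|^2$ and
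$$\mathcal Q_w=\begin{pmatrix}\|w\|^2&2w_1\bar w^\top\\ 2w_1\bar w&\det(w)I+2\bar w\bar w^\top\end{pmatrix}.$$
For the parameter rule to make sense, this matrix must be positive definite when $w\in\mathcal L^m_{++}$. To check this, write $\bar w=\|\bar w\|v$ with $\|v\|=1$. The vectors $(1,\pm v)$ are eigenvectors with eigenvalues $(w_1\pm\|\bar w\|)^2$, and $\mathcal Q_w$ acts as $\det(w)I$ on their orthogonal complement.

**Lemma 2.1.** *Let $Y_m=\{(1,v)\in\mathbb R^m:\|v\|=1\}$ and $w\in\mathbb R^m$.*

*(a) $w\in\mathcal L^m_{++}$ if and only if $\langle y,w\rangle>0$ for all $y\in Y_m$.*

*(b) $\langle\mathcal Q_wy,y\rangle=2\langle y,w\rangle^2$ for all $y\in Y_m$.*

*Proof.* The minimum of $\langle y,w\rangle$ over $Y_m$ is $w_1-\|\bar w\|$, which gives (a). For $y=(1,v)\in Y_m$,
$$\langle\mathcal Q_wy,y\rangle=\|w\|^2+\det(w)+4w_1\langle\bar w,v\rangle+2\langle\bar w,v\rangle^2=2(w_1+\langle\bar w,v\rangle)^2.\qquad\square$$

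Part (b) is a special case of the known formula $\mathcal Q_w=2ww^\top-\det(w)\operatorname{diag}(1,-I)$; see [1].

## 3 The proximal algorithm with variable metric

### 3.1 Algorithm PAVM

Let $\mathbf M_k=\operatorname{diag}(M^1_k,\dots,M^J_k)$ have symmetric positive definite blocks of sizes $m_1,\dots,m_J$. It defines the inner product $\langle h,h'\rangle_k=\langle\mathbf M_k\mathbf Ah,\mathbf Ah'\rangle$ on $\mathbb R^n$. We denote its norm by $\|\cdot\|_k$; this is $\|\cdot\|_{\mathbf M_k}$ in [2]. Let $\{\delta_k\}$ and $\{\eta_k\}$ be nonnegative summable sequences. Without its stopping test, the algorithm is the following.

**Step 0:** Choose $x^0\in C$ and $g^0\in\partial f(x^0)$.

**Step 1:** For $k=0,1,\dots$, choose $\mathbf M_k$ and $\gamma_k>0$, and compute $x^{k+1}\in\mathcal B$, $g^{k+1}\in\partial f(x^{k+1})$ and $\omega^{k+1}\in\mathbb R^r$ with
$$g^{k+1}+\gamma_k\mathbf A^\top\mathbf M_k\mathbf A(x^{k+1}-x^k)+\mathbf B^\top\omega^{k+1}=\epsilon^{k+1},\tag{3.1}$$
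$$\|\epsilon^{k+1}\|\le\delta_k,\qquad\|\epsilon^{k+1}\|\max(\|x^{k+1}\|,\|x^k\|)\le\eta_k.\tag{3.2}$$

Let $u\in\mathcal B\cap\operatorname{dom}f$, and substitute (3.1) into $f(x^{k+1})-f(u)\le\langle g^{k+1},x^{k+1}-u\rangle$. The multiplier drops out because $\mathbf B(x^{k+1}-u)=0$, leaving
$$f(x^{k+1})-f(u)+\gamma_k\langle x^{k+1}-x^k,x^{k+1}-u\rangle_k\le\langle\epsilon^{k+1},x^{k+1}-u\rangle.\tag{3.3}$$
This is the only consequence of (3.1) that the proofs need.

### 3.2 Interior iterates

When $x^k\in C$, put $\mathbf Q_k=\operatorname{diag}(\mathcal Q_{w^1(x^k)},\dots,\mathcal Q_{w^J(x^k)})$ and
$$\Lambda_k=\lambda_{\max}(\mathbf Q_k)^{1/2},\qquad\mu_k=\lambda_{\max}(\mathbf Q_k^{-1}\mathbf M_k^{-1})=\lambda_{\max}(\mathbf Q_k^{-1/2}\mathbf M_k^{-1}\mathbf Q_k^{-1/2}).$$
By these definitions, $\mathbf Q_k\preceq\Lambda_k^2I$ and $\mathbf M_k^{-1}\preceq\mu_k\mathbf Q_k$.

**Proposition 3.1.** *If $x^k\in C$ and $\gamma_k>\sqrt2\,s^{-1}\Lambda_k\mu_k(\|g^k\|+\delta_k)$, with $s$ as in (1.1), then $x^{k+1}\in C$.*

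*Proof.* Put $h=x^{k+1}-x^k$; we may assume $h\ne0$. Since $f(x^{k+1})-f(x^k)\ge\langle g^k,h\rangle$, inequality (3.3) with $u=x^k$ gives
$$\gamma_k\|h\|_k^2\le(\|g^k\|+\delta_k)\|h\|.\tag{3.4}$$
By the Cauchy–Schwarz inequality, every $z\in\mathbb R^q$ satisfies
$$\langle z,\mathbf Ah\rangle^2\le\langle\mathbf M_k^{-1}z,z\rangle\,\|h\|_k^2\le\mu_k\langle\mathbf Q_kz,z\rangle\,\|h\|_k^2.\tag{3.5}$$

First take $z=\mathbf Ah$. This gives $s\|h\|\le\|\mathbf Ah\|\le\Lambda_k\sqrt{\mu_k}\,\|h\|_k$, so (3.4) yields
$$\sqrt{2\mu_k}\,\|h\|_k\le\frac{\sqrt2\,\Lambda_k\mu_k(\|g^k\|+\delta_k)}{s\,\gamma_k}<1.\tag{3.6}$$

Next take $z$ with $j$-th block $y\in Y_{m_j}$ and all other blocks zero. By Lemma 2.1 and (3.6),
$$|\langle y,A^jh\rangle|\le\sqrt{2\mu_k}\,\|h\|_k\,\langle y,w^j(x^k)\rangle<\langle y,w^j(x^k)\rangle.$$
Hence $\langle y,w^j(x^{k+1})\rangle=\langle y,w^j(x^k)\rangle+\langle y,A^jh\rangle>0$ for all $j$ and all $y\in Y_{m_j}$. Lemma 2.1(a) shows that $x^{k+1}\in C$. $\square$

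**Remark 3.1.** Geometrically, (3.6) places the step in the Dikin ellipsoid of the barrier $-\sum_j\ln\det(w^j)$. Such ellipsoids lie in the domain of any self-concordant barrier [9, Theorem 2.1.1]. Working with supporting half-spaces spares us that theorem, the verification of self-concordance and the computation of the Hessian.

### 3.3 Boundedness

The next fact is a deterministic case of the Robbins–Siegmund lemma [10].

**Lemma 3.2.** *Let $a_k,c_k,e_k\ge0$ satisfy $a_{k+1}+c_k\le a_k+e_k$ and $\sum e_k<\infty$. Then $\{a_k\}$ converges and $\sum c_k<\infty$.*

*Proof.* The sequence $a_k+\sum_{i\ge k}e_i$ is nonnegative and drops by at least $c_k$ at step $k$. $\square$

From now on, $\zeta_k=f(x^k)-f_*$.

**Proposition 3.3.** *Suppose that $\mathcal X^*$ is nonempty and bounded and that all iterates lie in $D$. Then $\{\zeta_k\}$ converges and $\{x^k\}$ is bounded.*

*Proof.* Inequality (3.3) with $u=x^k$, together with (3.2), gives
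$$0\le\zeta_{k+1}\le\zeta_k+2\eta_k,\tag{3.7}$$
so $\{\zeta_k\}$ converges by Lemma 3.2.

Boundedness follows by the usual recession argument (cf. [11, Corollary 8.7.1]). Fix $u\in\mathcal X^*$. If $\{x^k\}$ were unbounded, then along a subsequence $r_k=\|x^k-u\|\to\infty$ and $(x^k-u)/r_k\to p\ne0$. For $t>0$ and $r_k\ge t$, the point $u+t(x^k-u)/r_k$ lies in $D$ and has value at most $f_*+t\zeta_k/r_k$, by convexity. Since $D$ and $f$ are closed, $u+tp\in\mathcal X^*$ for every $t>0$, a contradiction. $\square$

## 4 Convergence for quasi-nonincreasing metrics

The hypotheses of [2] on the metrics are as follows.

**(H-i)** There is $\alpha>0$ such that $\alpha I\preceq\mathbf M_k$ for all $k$.

**(H-ii)** There are $\nu_k\ge0$ with $\sum\nu_k<\infty$ such that $\mathbf M_{k+1}\preceq\mathbf M_k+\nu_kI$ for all $k$.

They are stated there block by block, which is equivalent because there are finitely many blocks. Put $\sigma_k=\sum_{i<k}\gamma_i^{-1}$.

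**Theorem 4.1** ([2, Theorem 4.3]). *Let $s$ satisfy (1.1), and let $\{x^k\}$ be generated by PAVM with*
$$\gamma_k\ge\sqrt2\,s^{-1}\Lambda_k\mu_k(\|g^k\|+\delta_k)+\beta_k,\qquad\beta_k\ge\underline\beta>0.\tag{4.1}$$
*Suppose that **(H-ii)** holds, that $\mathcal X^*$ is nonempty and bounded, and that $\sigma_k\to\infty$. Then $\{x^k\}\subset C$, and:*

*(i) $f(x^k)\to f_*$;*

*(ii) $\{x^k\}$ is bounded and all its limit points lie in $\mathcal X^*$;*

*(iii) $\{\|x^k-u\|_k^2\}$ converges for every $u\in\mathcal X^*$;*

*(iv) if **(H-i)** also holds, $\{x^k\}$ converges to a point of $\mathcal X^*$.*

*Assertions (i)–(iv) remain true if (4.1) is replaced by the assumption that $x^k\in D$ and $\gamma_k\ge\underline\beta>0$ for all $k$.*

*Proof.* By Proposition 3.1 and induction, $x^k\in C$ for all $k$. From here on, we retain from (4.1) only that $x^k\in D$ and $\gamma_k\ge\underline\beta$. By Proposition 3.3, $\{\zeta_k\}$ converges and $\{x^k\}$ is bounded.

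Fix $u\in\mathcal X^*$, put $a_k=\|x^k-u\|_k^2$, and let $R$ bound both $\|x^k-u\|$ and $\|\mathbf A(x^k-u)\|$ for all $k$. The inequality $2\langle p-p',p\rangle_k\ge\|p\|_k^2-\|p'\|_k^2$ and **(H-ii)** give
$$2\langle x^{k+1}-x^k,x^{k+1}-u\rangle_k\ge\|x^{k+1}-u\|_k^2-a_k\ge a_{k+1}-R^2\nu_k-a_k.$$
Multiplying (3.3) by $2/\gamma_k$, we therefore obtain
$$a_{k+1}+\frac{2\zeta_{k+1}}{\gamma_k}\le a_k+R^2\nu_k+\frac{2R}{\underline\beta}\,\delta_k.\tag{4.2}$$
Lemma 3.2 now gives both (iii) and
$$\sum_k\frac{\zeta_{k+1}}{\gamma_k}<\infty.\tag{4.3}$$
Since $\sum_k\gamma_k^{-1}=\infty$, the limit of $\{\zeta_k\}$ cannot be positive. This proves (i), and (ii) follows because $D$ and $f$ are closed.

For (iv), take $u$ to be a limit point of $\{x^k\}$, which (ii) allows. We have $\mathbf M_k\preceq\mathbf M_0+(\sum_i\nu_i)I$, so $a_k\to0$ along a subsequence. By (iii), the whole sequence $\{a_k\}$ tends to $0$. Under **(H-i)**, $\alpha s^2\|x^k-u\|^2\le a_k$, so $x^k\to u$. $\square$

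Estimate (4.3) also gives a rate of the type found by Güler [6]. In [2, Theorem 4.5] this rate is proved for exact steps under **(H-i)** and **(H-ii)**. Here **(H-i)** is not needed and small errors are allowed.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, suppose also that $\sum_k\sigma_k\eta_k<\infty$. Then $\sigma_k(f(x^k)-f_*)\to0$.*

*Proof.* For $k\ge l$, (3.7) gives
$$(\sigma_{k+1}-\sigma_l)\zeta_{k+1}\le(\sigma_k-\sigma_l)\zeta_k+2\sigma_k\eta_k+\zeta_{k+1}/\gamma_k.$$
Summing from $k=l$ and using $\zeta_k\to0$, we find
$$\limsup_{k\to\infty}\sigma_k\zeta_k\le\sum_{k\ge l}\bigl(2\sigma_k\eta_k+\zeta_{k+1}/\gamma_k\bigr).$$
By (4.3) and the hypothesis, the right side tends to $0$ as $l\to\infty$. $\square$

This last step is a known weighted form of Olivier's theorem on series. See [4, Lemma 1.3], and [4, Theorem 3.5] for its use with a fixed metric.

## 5 Concluding remarks on the hypotheses

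**Remark 5.1.** Suppose that the blocks have fewer rows than columns, and that $\sigma_{\min}(A^j)$ is read as the least of their $m_j$ singular values. Then $\min_j\sigma_{\min}(A^j)$ need not satisfy (1.1), and with this constant the rule does not guarantee interior iterates.

For example, take $n=3$, the equality constraint $x_2=0$, and
$$w^1(x)=(1+x_1,\ x_2),\qquad w^2(x)=(1+x_1+x_3/4,\ x_2),\qquad f(x)=\max\{x_3,\|x\|-40\}.$$
Both blocks have least singular value $1$, and $\mathbf A$ has rank $3$. For $x^0=0$ and $\mathbf M_0=I$ we have $g^0=(0,0,1)$ and $\Lambda_0=\mu_0=1$. Thus $\gamma_0=2$ satisfies (4.1) with $1$ in place of $s$ and $\delta_0=\beta_0=1/10$. The point $x^1=(2,0,-16)$ solves (3.1) with $g^1=g^0$, $\omega^1=0$ and $\epsilon^1=0$, but $w^2(x^1)=(-1,0)\notin\mathcal L^2_+$.

For such blocks, one can use a constant satisfying (1.1), such as the least singular value of $\mathbf A$. Alternatively, one can keep the blockwise constant and consider only runs that stay in $C$, as the iteration in [2] presupposes. Theorem 4.1 covers the first case directly, and the second by its last sentence.

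**Remark 5.2.** The hypotheses of Theorem 4.1, here as in [2], imply that $f_*=\inf_{\mathcal B}f$. Indeed, suppose that $u\in\mathcal B$ and $f(u)<f_*$. Since (3.3) does not require $u\in D$, inequality (4.2) holds for this $u$ with $\zeta_{k+1}$ replaced by $f(x^{k+1})-f(u)\ge f_*-f(u)>0$. Lemma 3.2 then gives $\sum_k\gamma_k^{-1}<\infty$, a contradiction. So, given the other hypotheses, $\sigma_k\to\infty$ is possible only when the conic constraints do not change the optimal value. We make no claim about the convergence question raised in [2, Section 5] for the logarithmic metric, which need not satisfy **(H-ii)**.
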